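\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cmin}{C_{\min}}
\DeclareMathOperator{\Poiss}{Poiss}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Minimax goodness--of--fit tests for low--count Poisson data\\ and linear models with any number of free parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
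\maketitle

\begin{abstract}
The fit of Gaussian data in $N$ bins to a linear model with $m$ free parameters is tested with a $\chi^2$ distribution of $\nu=N-m$ degrees of freedom, whatever the model. This paper gives a counterpart for independent Poisson counts, with no condition on the counts per bin. A randomized statistic is constructed whose null distribution approaches $\chi^2_\nu$, uniformly over all linear models and all non--negative parent means, once the expected total count is large compared with $\sqrt\nu+d$, where $d=\min(m,\nu)$. In this regime, if the model contains the constant vector and $m/N\to0$, its power against $\ell_1$--separated alternatives can be brought arbitrarily close to the asymptotic minimax power.

A second test has a guaranteed level at all count rates, even with fewer counts than parameters. At fixed error probabilities, and for every linear model, it detects a parent at relative $\ell_1$ distance $\eps$ from the model space with
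\[
O\big(\sqrt{\nu}/\eps^{2}+(\nu d)^{1/3}/\eps^{4/3}\big)
\]
counts. For $\eps$ below an absolute constant, this order is necessary for polynomial models on equal bins with $m\le N/100$, and for some model with any given $m$ and $\nu$.
\end{abstract}

\noindent\textbf{Keywords:} Poisson data; Goodness of fit; Linear models; Cash statistic; Minimax testing

\section{Introduction}

Many models for counting data are linear in their parameters. Examples are the straight line, polynomials, splines, and sums of spectral templates folded through an instrumental response. They are usually fit by minimizing the Cash statistic $C$ \cite{cash}, and the minimum $\Cmin$ is then used to judge the fit. When every bin has many counts, $\Cmin$ behaves like its Gaussian analogue, and each free parameter removes one degree of freedom. With few counts per bin the $\chi^2$ approximation fails, even for a fixed or a constant model \cite{kaastra,bonamente}.

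Bonamente and Spence \cite{bs} gave a semi--analytical solution for the fit of a straight line with the Cash statistic. Their stated purpose was to learn how free parameters, and the requirement of a non--negative model, affect the fit statistic and the testing of hypotheses at low counts. Two questions lie behind that programme. Is there a statistic for sparse Poisson data with the distribution and the power of the Gaussian $\chi^2_{\min}$, for every linear model? And how many counts do the free parameters cost?

One line of earlier work derives normal limits for the classical statistics in sparse data \cite{mccullagh,osius,li,algeri}. These results concern a fixed number of parameters and need regularity conditions on the model. A correct calibration also does not guarantee power, since the classical statistics can miss departures from the model \cite{haberman,heinrich,algeri}.

A second line of work counts the events needed to detect a departure of relative $\ell_1$ size $\eps$. For a fully specified shape, the worst--case answer has order $\sqrt N/\eps^2$ \cite{paninski,vv}, and the sharp constant is known for a uniform shape \cite{kipnis}. The order is the same for a mixture of two known shapes \cite{akr}. Testing the equality of two unknown distributions costs $\sqrt N/\eps^2+N^{2/3}/\eps^{4/3}$ \cite{cdvv}; see \cite{ckt} for several groups. The closest earlier work is that of Diakonikolas and Kane \cite{dk}, who found the order $\sqrt N/\eps^2+(Nm)^{1/3}/\eps^{4/3}$ for a model that is constant on $m$ given intervals. These are all particular linear models, and each test uses their structure. The general method of \cite{adk} estimates the parent first, which can cost of order $m/\eps^2$ additional events.

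This paper answers both questions for all linear models. Let $T$ be the expected total count, $\nu=N-m$, and $d=\min(m,\nu)$.
\begin{itemize}
\item When $T/(\sqrt\nu+d)\to\infty$, a randomized least--squares statistic has the $\chi^2_\nu$ null distribution in the limit, uniformly in the model and its parameters (Theorem~\ref{thm:chi}). If also the model contains the constant vector and $m/N\to0$, its power can be made arbitrarily close to the asymptotic minimax power (Theorem~\ref{thm:sharp}).
\item At fixed error probabilities, order $\sqrt\nu/\eps^2+(\nu d)^{1/3}/\eps^{4/3}$ counts suffice to detect a relative $\ell_1$ distance $\eps$ from any linear space (Theorem~\ref{thm:upper}). For small $\eps$ this is the exact worst--case order for each $m$ and $\nu$, and the exact order for polynomials on equal bins with $m\le N/100$ (Theorem~\ref{thm:lower}).
\end{itemize}
In particular, at fixed $\eps$ every linear model can be tested with $O(N^{2/3})$ counts, even if it has $N/2$ parameters. The statistic is not $\Cmin$, for a reason given in Example~\ref{ex:cmin}.

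The main difficulty is to choose least--squares weights that work for every model. Here they are the sum of a D--optimal design \cite{kw} for the \emph{constraints} that define the model, and a posterior mean over its non--negative members. Several other devices are borrowed. The removal of diagonal terms goes back to \cite{zelterman}. A pilot sample, a floor under the weights and a separate check of the variance are used in \cite{dk}, and artificial events in \cite{goldreich}. The lower bounds adapt the constructions of \cite{paninski,dk}.

Section~\ref{sec:methods} states the testing problem, Section~\ref{sec:stat} defines the statistics, and Section~\ref{sec:prop} derives their basic properties. The $\chi^2$ limit is proven in Section~\ref{sec:dist}, the bound on the number of counts in Section~\ref{sec:counts}, and the optimality results in Section~\ref{sec:lower}. Conclusions are in Section~\ref{sec:disc}.

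\section{Methods for testing the fit of Poisson data}
\label{sec:methods}

\subsection{Data model and linear models}

The data are $N$ independent counts $y_i\sim\Poiss(\mu_i)$, with total $M=\sum y_i$ and unknown expected total $T=\sum\mu_i>0$. A \emph{linear model} is a subspace $V\subset\R^N$ of dimension $m$, with $1\le m<N$. Bin sizes, gaps, exposures and response matrices are all absorbed in $V$. Throughout,
\[
\nu=N-m,\qquad d=\min(m,\nu).
\]
As in \cite{bs}, a member of $V$ is \emph{acceptable} if it is non--negative in every bin. The set of acceptable members is $V_+$.

\begin{definition}[Level and misfit]
A test, possibly randomized, has level $\alpha$ if it rejects with probability at most $\alpha$ for every parent $\mu\in V_+$. The misfit of a parent $\mu$ is
\[
\eps(\mu)=\frac1T\min_{v\in V}\|\mu-v\|_1 .
\]
\end{definition}

The misfit is the fraction of the expected counts that must be added or removed to reach $V$. The distance from $V_+$ is treated in Section~\ref{sec:acceptable}.

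The Euclidean, operator and Frobenius norms are written $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\one=(1,\dots,1)$. A non--central $\chi^2$ variable with mean $\nu+\delta$ is written $\chi^2_\nu(\delta)$, and $\chi^2_{\nu,\alpha}$ is the upper $\alpha$ quantile of $\chi^2_\nu$. The letter $K$ denotes a constant that may change from line to line. It depends only on its subscripts, and never on $N$, $V$ or $\mu$.

\subsection{A limitation of the $C$ statistic}

For model means $v_i$, the Cash statistic is $C=2\sum(v_i-y_i+y_i\ln(y_i/v_i))$. The next example, a version of a pitfall described in \cite{heinrich}, shows that knowing the distribution of $\Cmin$ would not make the usual test reliable.

\begin{example}[A wrong straight line that $\Cmin$ accepts]
\label{ex:cmin}
Let $N$ equal bins with centers $x_i$ cover $[0,1]$, let $T=N^{3/4}$, and let $\mu_i/T$ be the integral over bin $i$ of a continuous positive probability density $g$. Put $f_\theta(x)=1+\theta(2x-1)$ and $f=f_{1/2}$. The best acceptable line has total $M$, so
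\[
\Cmin=2\sum y_i\ln y_i+2M\ln(N/M)-2\max_\theta\sum y_i\ln f_\theta(x_i).
\]
The first sum has mean at most $\sum\mu_i^2=o(T)$. The last sum, divided by $T$, is concave in $\theta$ and tends in probability to $\int g\ln f_\theta$ for $|\theta|<1$. If $\int g/f=1$, this limit has its only maximum at $\theta=1/2$. The best--fit $\theta$ then tends to $1/2$, and
\[
\Cmin=2T\ln(N/T)-2T\textstyle\int g\ln f+o_P(T).
\]
For data simulated from the best--fit line, the same argument gives this expansion with $f$ in place of $g$.

Now let $\xi$ be the residual of $\ln f$ after its $L^2$ projection on the span of $1$ and $1/f$, and take $g=f+\gamma\xi$ with a small $\gamma>0$. This is not a straight line, so $\eps(\mu)$ stays away from zero. Yet the observed $\Cmin$ falls \emph{below} the simulated values, by $2\gamma T\int\xi^2+o_P(T)$. The upper--tail $p$--value therefore tends to one. The tests constructed below reject this parent with probability tending to one.
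\end{example}

\section{A modified $\chi^2$ statistic for the linear model}
\label{sec:stat}

\subsection{Equations that define the model}

The model is the solution set of $\nu$ linear equations. The following form of the Kiefer--Wolfowitz theorem \cite{kw} normalizes them so that no bin has a large influence.

\begin{property}[Normalized constraints]
\label{prop:kw}
There are vectors $\varphi_1,\dots,\varphi_N\in\R^\nu$ and a probability vector $w\in\R^N$ such that
\[
V=\Big\{v:\sum v_i\varphi_i=0\Big\},\qquad \sum w_i\varphi_i\varphi_i^\top=I,\qquad |\varphi_i|^2\le\nu\ \text{ for all } i.
\]
\end{property}
\begin{proof}
Start from the columns of a $\nu\times N$ matrix with kernel $V$. Choose $w$ to maximize $\det\sum w_i\varphi_i\varphi_i^\top$, and change coordinates so that this matrix is $I$. By maximality, the derivative of $\ln\det((1-t)I+t\varphi_i\varphi_i^\top)$ at $t=0$ is not positive. It equals $|\varphi_i|^2-\nu$.
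\end{proof}

\subsection{Weights from a pilot sample}

Fix $\eta\in(0,1/2]$, and assign each event to a pilot sample independently with probability $\eta$. This splits $y$ into independent vectors $y'$ and $y''$ of Poisson counts, with means $\eta\mu$ and $(1-\eta)\mu$. Put
\[
n=1+\sum y_i',\qquad \Lambda=\eta T,\qquad \tau=(1-\eta)/\eta\ge1 .
\]
The shape of the parent is estimated by a vector $\hat p$. If $m>\nu$, take $\hat p=y'/n$. If $m\le\nu$, take
\begin{equation}
\hat p=\frac{\int_{\mathcal P}v\prod_i v_i^{y_i'}\,dv}{\int_{\mathcal P}\prod_i v_i^{y_i'}\,dv},
\qquad \mathcal P=\Big\{v\in V_+:\sum v_i=1\Big\}.
\label{eq:phat}
\end{equation}
Here $dv$ is Lebesgue measure on the affine hull of $\mathcal P$, or a unit mass if $\mathcal P$ is a point. If $\mathcal P$ is empty or the denominator vanishes, take $\hat p=0$.

\begin{example}[The straight line]
For a straight line on $N\ge4$ bins, $\mathcal P$ is the segment between the two normalized lines that vanish in the first and in the last bin. Equation~\eqref{eq:phat} is then a ratio of integrals of polynomials in one variable. It gives an acceptable line for all data, including those for which the likelihood equations of \cite{bs} have no acceptable solution.
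\end{example}

Define
\[
q_i=n(\tau\hat p_i+w_i),\qquad G=\sum q_i\varphi_i\varphi_i^\top,\qquad \psi_i=G^{-1/2}\varphi_i,\qquad \kappa=\nu/n .
\]
Property~\ref{prop:kw} gives $G\succeq nI$. Therefore, for all data,
\begin{equation}
\sum q_i\psi_i\psi_i^\top=I,\qquad |\psi_i|^2\le\kappa,\qquad \sum q_i\le n/\eta .
\label{eq:basic}
\end{equation}

\subsection{The fit statistics}

Add an artificial background to the remaining events: let $z_i$ be $y_i''$ plus an independent $\Poiss(nw_i)$ count. Given the pilot sample, the $z_i$ are independent Poisson variables with means
\[
\rho_i=(1-\eta)\mu_i+nw_i .
\]

\begin{definition}[The statistics $U$, $D$ and $X^2$]
\label{def:stat}
Let
\[
U=\Big|\sum(z_i-nw_i)\psi_i\Big|^2-\sum z_i|\psi_i|^2,\qquad
D=\Big\|\sum z_i\psi_i\psi_i^\top-I\Big\|_F^2-\sum z_i|\psi_i|^4 .
\]
The modified $\chi^2$ statistic is
\[
X^2=\begin{cases}\nu+U&\text{if } D\le\nu\big((\sqrt\nu+d)/n\big)^{1/2},\\ +\infty&\text{otherwise.}\end{cases}
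\]
\end{definition}

The first term of $U$ is the minimum of a weighted least--squares fit, as shown next. The statistic $D$ checks that the weights agree with the variances of the data.

\section{Analytical properties of the statistics}
\label{sec:prop}

The analysis uses three functions of the parent and of the pilot sample:
\[
\beta=(1-\eta)\sum\mu_i\psi_i,\qquad B=\sum\rho_i\psi_i\psi_i^\top,\qquad h=\|B-I\|_F .
\]
The first two are the conditional mean and covariance of $\sum(z_i-nw_i)\psi_i$, and $h$ measures the error of the weights. Below, $0/0=0$ and $a/0=\infty$ for $a>0$.

\begin{property}[Relation to least squares]
\label{prop:ls}
For every $x\in\R^N$,
\begin{equation}
\Big|\sum x_i\psi_i\Big|^2=\min_{v\in V}\sum\frac{(x_i-v_i)^2}{q_i},\qquad
\Big\|\sum x_i\psi_i\psi_i^\top\Big\|_F^2\le\kappa\sum\frac{x_i^2}{q_i}.
\label{eq:ls}
\end{equation}
Consequently $\beta=0$ if $\mu\in V$, and for every parent
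\begin{equation}
|\beta|^2\ge(1-\eta)^2\,\eps(\mu)^2\,T\,\Lambda/n .
\label{eq:signal}
\end{equation}
\end{property}
\begin{proof}
Let $b=\sum x_i\psi_i$. For $v\in V$, the Cauchy--Schwarz inequality and \eqref{eq:basic} give
\[
|b|^2=\sum(x_i-v_i)\,\psi_i\cdot b\le|b|\Big(\sum(x_i-v_i)^2/q_i\Big)^{1/2}.
\]
The vector $v_i=x_i-q_i\,\psi_i\cdot b$ belongs to $V$ and attains the value $|b|^2$. This proves the identity. Equation~\eqref{eq:signal} follows from it, because $\|x-v\|_1^2\le(n/\eta)\sum(x_i-v_i)^2/q_i$.

For a matrix $A$ with $\|A\|_F=1$, \eqref{eq:basic} gives $\sum q_i(\psi_i^\top A\psi_i)^2\le\kappa\sum q_i|A\psi_i|^2=\kappa$. The second part of \eqref{eq:ls} follows by applying Cauchy--Schwarz to $\sum x_i\psi_i^\top A\psi_i$ and maximizing over $A$.
\end{proof}

The next lemma is the only place where the number of parameters enters the analysis of $U$ and $D$. Its first step, Equation~\eqref{eq:laplace}, extends to every linear model a known bound for Laplace's estimator on the full simplex \cite{kops}. The contraction in its proof is the device of \cite{bk}. A Kullback--Leibler risk of order $m/n$ for mixtures was obtained with other estimators in \cite{compton}.

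\begin{lemma}[Accuracy of the weights]
\label{lem:weights}
If $\mu\in V_+$, then $\E[h^2/\kappa]\le2\tau^2d$.
\end{lemma}
\begin{proof}
Let $p=\mu/T$. Then
\begin{equation}
B-I=\sum(\rho_i-q_i)\psi_i\psi_i^\top,\qquad \rho-q=\tau(\Lambda p-n\hat p).
\label{eq:BI}
\end{equation}
Since $n-1\sim\Poiss(\Lambda)$, one has $\E n=\Lambda+1$, $\E[1/n]\le1/\Lambda$ and $\E[1/n^2]\le2\E[1/(n(n+1))]\le2/\Lambda^2$. Given $n$, the pilot sample consists of $n-1$ independent bin labels $i_1,\dots,i_{n-1}$ with law $p$.

(a) \emph{Case $m\le\nu$.} The first step is to show that
\begin{equation}
\E\Big[\sum p_i^2/\hat p_i\;\Big|\;n\Big]\le1+\frac{m-1}{n}.
\label{eq:laplace}
\end{equation}
Draw one more label $i_n$ from $p$. Let $Z=\int_{\mathcal P}\prod_{j=1}^n v_{i_j}\,dv$, and let $Z_j$ be the same integral without the $j$--th factor. These integrals are positive, since their integrands are positive near $p\in\mathcal P$. By \eqref{eq:phat}, $\hat p_{i_n}=Z/Z_n$. By exchangeability, the left side of \eqref{eq:laplace} equals
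\[
\E\Big[\frac{p_{i_n}Z_n}{Z}\;\Big|\;n\Big]=\frac1n\,\E\Big[\sum_{j=1}^n\frac{p_{i_j}Z_j}{Z}\;\Big|\;n\Big].
\]
Let $k\le m-1$ be the dimension of $\mathcal P$. For $0\le t<1$, the map $v\mapsto(1-t)v+tp$ sends $\mathcal P$ into itself, so
\[
(1-t)^k\int_{\mathcal P}\prod_{j=1}^n\big((1-t)v_{i_j}+tp_{i_j}\big)\,dv\le Z .
\]
Equality holds at $t=0$. The derivative there is thus not positive, which reads $\sum_jp_{i_j}Z_j\le(n+k)Z$. This proves \eqref{eq:laplace}.

Now use \eqref{eq:ls}, \eqref{eq:BI} and $q_i\ge\tau n\hat p_i$ to obtain
\[
\frac{h^2}{\kappa}\le\tau\sum\frac{(\Lambda p_i-n\hat p_i)^2}{n\hat p_i}
=\tau\Big(\frac{\Lambda^2}{n}\sum\frac{p_i^2}{\hat p_i}-2\Lambda+n\Big).
\]
By \eqref{eq:laplace}, the mean is at most $\tau(\Lambda+2(m-1)-2\Lambda+\Lambda+1)\le2\tau^2m$.

(b) \emph{Case $m>\nu$.} Here $n\hat p=y'$. From \eqref{eq:BI} and $G\succeq nI$,
\[
h\le\frac\tau n\Big\|\sum_{j<n}\varphi_{i_j}\varphi_{i_j}^\top-\Lambda\sum_ip_i\varphi_i\varphi_i^\top\Big\|_F .
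\]
Each matrix $\varphi_i\varphi_i^\top$ has Frobenius norm at most $\nu$. Separating variance and squared bias, the last norm has conditional mean square at most $\nu^2[(n-1)+(n-1-\Lambda)^2]$. Hence
\[
\E[h^2/\kappa]\le\tau^2\nu\,\E\Big[n-(1+2\Lambda)+\frac{\Lambda^2+2\Lambda}{n}\Big]\le2\tau^2\nu. \qedhere
\]
\end{proof}

\begin{property}[Fluctuations of $U$ and $D$]
\label{prop:fluct}
Let $s\ge1$ and $R_s=s\kappa\sqrt\nu+s^2\kappa^2$. For every parent and every pilot sample, each of the following holds with conditional probability at least $1-4/s$:
\begin{gather}
\big|U-|\beta|^2\big|\le|\beta|^2/2+s(\sqrt\nu+h),\label{eq:U}\\
h^2/4-R_s\le D\le2h^2+R_s.\label{eq:D}
\end{gather}
\end{property}
\begin{proof}
Both statistics have the form $Q=|a_0+\sum z_ia_i|^2-\sum z_i|a_i|^2$, for vectors $a_i$ in a Euclidean space. Put $\theta=a_0+\sum\rho_ia_i$, $\Gamma=\sum\rho_ia_ia_i^\top$ and $\xi_i=z_i-\rho_i$. Then
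\[
Q-|\theta|^2=2\sum_i\xi_i\,\theta\cdot a_i+2\sum_{i<j}\xi_i\xi_j\,a_i\cdot a_j+\sum_i(\xi_i^2-z_i)|a_i|^2 .
\]
The variables $\xi_i$, $\xi_i\xi_j$ and $\xi_i^2-z_i$ are centered and uncorrelated, with variances $\rho_i$, $\rho_i\rho_j$ and $2\rho_i^2$. So $Q$ has mean $|\theta|^2$ and variance $4\theta^\top\Gamma\theta+2\|\Gamma\|_F^2$. For a positive $\gamma\ge\|\Gamma\|_F$, Chebyshev's inequality gives
\[
\Prob\Big(\big|Q-|\theta|^2\big|>\frac{|\theta|^2}2+s\gamma\Big)\le\frac{4|\theta|^2\gamma+2\gamma^2}{(|\theta|^2/2+s\gamma)^2}\le\frac2s+\frac2{s^2}\le\frac4s .
\]
For $U$, one has $\theta=\beta$ and $\Gamma=B$, and $\gamma=\sqrt\nu+h$ gives \eqref{eq:U}. For $D$, one has $\theta=B-I$ and
\[
\|\Gamma\|_F^2=\sum_{i,j}\rho_i\rho_j(\psi_i\cdot\psi_j)^4\le\kappa^2\|B\|_F^2 .
\]
Take $\gamma=\kappa(\sqrt\nu+h)$ and use $s\kappa h\le h^2/4+s^2\kappa^2$ to get \eqref{eq:D}.
\end{proof}

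\section{Distribution of the modified $\chi^2$ statistic}
\label{sec:dist}

\subsection{Comparison with Gaussian data}

For $0<u\le1$, any $\delta\ge0$ and any interval $J$ of length $u\sqrt\nu$,
\begin{equation}
\Prob(\chi^2_\nu(\delta)\in J)\le K\sqrt u .
\label{eq:anti}
\end{equation}
To see this, write the variable as $(g_1+\sqrt\delta)^2+\chi^2_{\nu-1}$, with $g_1$ an independent standard normal. If $\nu\ge3$, the second term has density at most $K/\sqrt\nu$. If $\nu\le2$, condition on that term and note that $\{x:x^2\in J'\}$ has measure at most $2\sqrt{|J'|}$ for any interval $J'$.

\begin{lemma}[Conditional distribution of $U$]
\label{lem:gauss}
Fix the parent and the pilot sample, and let $\zeta^2=h^2/\nu+\kappa/\sqrt\nu$. If $|\beta|^2\le A\sqrt\nu$, then
\[
\sup_x\big|\Prob(\nu+U\le x\mid y')-\Prob(\chi^2_\nu(|\beta|^2)\le x)\big|\le K_A\,\zeta^{1/7}.
\]
\end{lemma}
\begin{proof}
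One may assume $\zeta\le1$. Then $\|B\|\le\|B\|_F\le2\sqrt\nu$ and $\kappa\le\zeta^2\sqrt\nu$. The argument is a continuous form of Lindeberg's replacement method. For $t\in[0,1]$, take independent $z_i^t\sim\Poiss(t\rho_i)$ and a standard normal $g\in\R^\nu$, and set
\[
S_t=\beta+\sum(z_i^t-t\rho_i)\psi_i+\sqrt{1-t}\,B^{1/2}g,\qquad
U_t=|S_t|^2-\sum z_i^t|\psi_i|^2-(1-t)\tr B .
\]
Then $U_1$ has the law of $U$. One more count in bin $i$ changes $U_t$ by $\Delta_i=2S_t\cdot\psi_i$.

Let $F$ be smooth and bounded, with bounded derivatives. For $0<t<1$, the derivative of $\E F(U_t)$ is the expectation of the sum of four terms, with $F'$ and $F''$ evaluated at $U_t$:
\begin{itemize}
\item $\sum\rho_i[F(U_t+\Delta_i)-F(U_t)]$, from the Poisson means;
\item $-\sum\rho_i\Delta_iF'$, from the centering of the counts;
\item $-2S_t^\top BS_t\,F''-F'\tr B$, from Gaussian integration by parts;
\item $F'\tr B$, from the last term of $U_t$.
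\end{itemize}
Since $\sum\rho_i\Delta_i^2=4S_t^\top BS_t$, they add up to $\sum\rho_i[F(U_t+\Delta_i)-F(U_t)-\Delta_iF'-\Delta_i^2F''/2]$. By Taylor's formula,
\begin{equation}
|\E F(U_1)-\E F(U_0)|\le\tfrac43\|F'''\|_\infty\sup_t\sum\rho_i\,\E|S_t\cdot\psi_i|^3 .
\label{eq:lind}
\end{equation}

Let $b_i=\E(S_t\cdot\psi_i)^2=(\beta\cdot\psi_i)^2+\psi_i^\top B\psi_i$. Then
\[
b_i\le(A+2)\kappa\sqrt\nu\le(A+2)\zeta^2\nu,\qquad \sum\rho_ib_i=\beta^\top B\beta+\|B\|_F^2\le(2A+4)\nu .
\]
The fourth cumulant of $S_t\cdot\psi_i$ is $t\sum_j\rho_j(\psi_i\cdot\psi_j)^4\le\kappa^2b_i$. Hence
\[
\E(S_t\cdot\psi_i)^4\le8(3b_i^2+\kappa^2b_i)\le K_A\zeta^2\nu\,b_i ,
\]
and Cauchy--Schwarz gives $\E|S_t\cdot\psi_i|^3\le K_A\zeta\sqrt\nu\,b_i$. The right side of \eqref{eq:lind} is therefore at most $K_A\|F'''\|_\infty\zeta\nu^{3/2}$.

Next let $W=|\beta+g|^2-\nu$, so that $\nu+W$ is a $\chi^2_\nu(|\beta|^2)$ variable. Then
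\[
U_0-W=2\beta^\top(B^{1/2}-I)g+g^\top(B-I)g-\tr(B-I).
\]
Since $\|B^{1/2}-I\|^2\le\|B-I\|\le h$, this has mean square at most $4h|\beta|^2+2h^2\le K_A\zeta\nu$.

Finally, approximate the indicator of a half--line from above and from below by functions $F$ that pass from $1$ to $0$ over a length $u\sqrt\nu$. With \eqref{eq:anti}, the distance in the lemma is at most $K_A(\zeta/u^3+\sqrt\zeta/u+\sqrt u)$. Take $u=\zeta^{2/7}$.
\end{proof}

\subsection{Null distribution and power}

\begin{theorem}[The $\chi^2$ distribution for every linear model]
\label{thm:chi}
Fix $\eta\in(0,1/2]$, and let $r=(\sqrt\nu+d)/T$.

\emph{(a)} For every linear model and every parent $\mu\in V_+$,
\[
\sup_x\big|\Prob(X^2\le x)-\Prob(\chi^2_\nu\le x)\big|\le K_\eta\,r^{1/14}.
\]

\emph{(b)} Fix $\alpha\in(0,1)$. Along any sequence of models and parents with $r\to0$,
\[
\Prob(X^2>\chi^2_{\nu,\alpha})\ge\Prob\big(\chi^2_\nu(\delta)>\chi^2_{\nu,\alpha}\big)-o(1),\qquad\text{where }\ \delta=(1-\eta)^2\eps(\mu)^2T .
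\]
\end{theorem}
\begin{proof}
(a) One may assume that $r$ is small. Since $\Lambda\ge\eta/r$, the event $\Lambda/2\le n\le2\Lambda$ fails with probability at most $K_\eta r$. On this event
\[
\zeta^2=(h^2/\kappa+\sqrt\nu)/n\le2(h^2/\kappa+\sqrt\nu)/\Lambda ,
\]
and the right side has mean at most $K_\eta r$ by Lemma~\ref{lem:weights}. As $\beta=0$, Lemma~\ref{lem:gauss} and Jensen's inequality give the stated bound for $\nu+U$.

It remains to bound $\Prob(X^2=\infty)$. On the same event, the threshold for $D$ is at least $\nu\sqrt r$. By Markov's inequality, $\zeta^2\le r^{3/4}$ outside a further event of probability $K_\eta r^{1/4}$. Equation~\eqref{eq:D} with $s=r^{-1/8}$ then gives
\[
D\le\nu(2\zeta^2+s\zeta^2+s^2\zeta^4)\le4\nu r^{5/8}\le\nu\sqrt r ,
\]
except with probability $4r^{1/8}$.

(b) Since $n/\Lambda\to1$ in probability, it suffices to argue conditionally on any sequence of pilot samples with $n/\Lambda\to1$. Then $\kappa/\sqrt\nu\to0$, and the threshold for $D$ is $o(\nu)$. Passing to a subsequence, assume that $h/\sqrt\nu$ and $|\beta|^2/\sqrt\nu$ have limits in $[0,\infty]$. There are three cases.

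If $h/\sqrt\nu$ has a positive limit, apply \eqref{eq:D}. Since $R_s=o(\nu)$ for each fixed $s$, it follows that $X^2=\infty$ with probability tending to one.

If $h/\sqrt\nu\to0$ and $|\beta|^2/\sqrt\nu\to\infty$, then $U/\sqrt\nu\to\infty$ in probability by \eqref{eq:U}. The power tends to one, because $\chi^2_{\nu,\alpha}\le\nu+\sqrt{2\nu/\alpha}$.

Otherwise $\zeta\to0$ and $|\beta|^2=O(\sqrt\nu)$. Let $\delta'=\min(\delta,|\beta|^2)$. The variable $\chi^2_\nu(\cdot)$ is stochastically increasing in its argument, and $X^2\ge\nu+U$. By Lemma~\ref{lem:gauss}, the power is at least $\Prob(\chi^2_\nu(\delta')>\chi^2_{\nu,\alpha})-o(1)$. Equation~\eqref{eq:signal} gives $\delta-\delta'=o(\sqrt\nu)$, so $(g_1+\sqrt\delta)^2-(g_1+\sqrt{\delta'})^2=o_P(\sqrt\nu)$. By \eqref{eq:anti}, $\delta'$ may be replaced by $\delta$.
\end{proof}

The theorem allows $\nu$ to be fixed or growing, and the mean count per bin to tend to zero. The parent may also lie on the boundary of $V_+$, so non--negativity does not change the number of degrees of freedom of $X^2$.

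\begin{remark}[Algorithm for the modified $\chi^2$ test]
\label{rem:alg}
The test consists of five steps.
\begin{enumerate}
\item Find $w$ and the $\varphi_i$ of Property~\ref{prop:kw}. This is a convex problem that does not involve the data.
\item Set aside each event with probability $\eta$, and calculate $n$, $\hat p$ and $q$.
\item Add $\Poiss(nw_i)$ artificial events to the remaining events of bin $i$.
\item Calculate $U$, $D$ and $X^2$ from Definition~\ref{def:stat}.
\item Reject the model if $X^2>\chi^2_{\nu,\alpha}$.
\end{enumerate}
\end{remark}

\section{Number of counts sufficient to test a linear model}
\label{sec:counts}

\subsection{A test for all count rates}

With different thresholds, the same statistics give a test that needs no condition on $T$. Define
\begin{equation}
T_*(\eps)=\frac{\sqrt\nu}{\eps^2}+\frac{(\nu d)^{1/3}}{\eps^{4/3}} .
\label{eq:Tstar}
\end{equation}

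\begin{theorem}[Sufficient number of counts]
\label{thm:upper}
Let $\alpha\in(0,1)$, $\eta=1/2$, $s=10/\alpha$ and $H^2=2s\kappa d+R_s$. Consider the test that rejects when
\[
D>2H^2\qquad\text{or}\qquad U>s(\sqrt\nu+H).
\]
For every linear model, this test has level $\alpha$. It has power at least $1-\alpha$ at every parent with $\eps(\mu)>0$ and $T\ge K_\alpha T_*(\eps(\mu))$.
\end{theorem}
\begin{proof}
Let $\mu\in V_+$, so that $\beta=0$. Since $\tau=1$, Lemma~\ref{lem:weights} gives $h^2\le2s\kappa d$ except with probability $1/s$. Equations~\eqref{eq:U} and \eqref{eq:D} hold except with probability $8/s$. When all three hold, $D\le2H^2$ and $U\le s(\sqrt\nu+H)$. The level is thus at most $9/s<\alpha$.

Now let $\eps=\eps(\mu)\in(0,1]$ and $T\ge K_\alpha T_*(\eps)$. If $K_\alpha$ is large, then $T/4\le n\le T$ except with probability $1/s$, and in that case $\kappa\le4\nu/T\le\sqrt\nu$. Suppose that this event, \eqref{eq:U} and \eqref{eq:D} all hold, but that the test does not reject. By \eqref{eq:D}, $h^2\le4(D+R_s)\le12H^2$. By \eqref{eq:signal} and \eqref{eq:U},
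\[
\eps^2T/8\le|\beta|^2\le2U+2s(\sqrt\nu+h)\le10s(\sqrt\nu+H).
\]
Also $H^2\le8s\nu d/T+2s^2\nu$. Hence $\eps^2T\le L(\sqrt\nu+\sqrt{\nu d/T})$, where $L$ depends only on $s$. The hypothesis on $T$, however, gives $\sqrt\nu\le\eps^2T/K_\alpha$ and $\sqrt{\nu d/T}\le\eps^2T/K_\alpha^{3/2}$. This is a contradiction when $K_\alpha>\max(1,2L)$. The power is therefore at least $1-9/s$.
\end{proof}

\subsection{Distance from the acceptable models}
\label{sec:acceptable}

A parent can be close to $V$ and farther from $V_+$. Its distance from the acceptable models is
\[
\eps_+(\mu)=\frac1T\min_{v\in V_+}\|\mu-v\|_1\ge\eps(\mu).
\]

\begin{corollary}[Misfit relative to the acceptable models]
\label{cor:acc}
For every linear model there is a test of level $\alpha$ that has power at least $1-\alpha$ whenever $T\ge K_\alpha(\sqrt\nu+m)/\eps_+(\mu)^2$.
\end{corollary}
\begin{proof}
Let $\sgn x=1$ for $x>0$ and $\sgn x=-1$ otherwise, and put $\|x\|_*=\max_{v\in V}|\sum x_i\sgn v_i|$. This seminorm is at most $\|x\|_1$, with equality on $V$. Passing through the point of $V$ closest to $\mu$ gives
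\begin{equation}
\|\mu-u\|_1\le2\eps(\mu)T+\|\mu-u\|_*\qquad\text{for all }u\in V_+ .
\label{eq:yat}
\end{equation}
The sets $\{i:v_i>0\}$, $v\in V$, have Vapnik--Chervonenkis dimension at most $m$. For such a class, the largest deviation of the counts of $M$ independent events from their means has expectation at most $K\sqrt{mM}$ \cite[Sections 2.6 and 2.14]{vw}. Since $\E|M-T|\le\sqrt T$, it follows that $\E\|y-\mu\|_*\le K_0\sqrt{mT}$ for an absolute constant $K_0$.

Let $s=4/\alpha$. Reject if the test of Theorem~\ref{thm:upper} rejects at level $\alpha/2$, or if
\[
\min_{u\in V_+}\|y-u\|_*>s^{3/2}K_0\sqrt{m(M+1)} .
\]
By Markov's inequality, each of the bounds $\|y-\mu\|_*\le sK_0\sqrt{mT}$, $T\le s(M+1)$ and $M+1\le s(T+1)$ fails with probability at most $1/s$. The first two give the level.

If $\eps(\mu)\ge\eps_+(\mu)/4$, the power follows from Theorem~\ref{thm:upper}, because $(\nu d)^{1/3}\le\sqrt\nu+m$. Otherwise \eqref{eq:yat} gives $\|\mu-u\|_*\ge\eps_+(\mu)T/2$ for all $u\in V_+$. The first and third bounds then force a rejection when $K_\alpha$ is large.
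\end{proof}

\section{Limits on the power of any test}
\label{sec:lower}

The lower bounds perturb a member of the model by a vector $\sigma\in\{-1,1\}^N$ of independent fair signs. The following lemma shows that the model cannot absorb such a perturbation.

\begin{lemma}[Distance of random signs from the model]
\label{lem:signs}
If $\one\in V$ and $u>0$, then with probability at least $1-e^{-u}$,
\[
\min_{v\in V}\|\sigma-v\|_1\ge N-\sqrt{2N\big(m\ln(eN/m)+u\big)} .
\]
\end{lemma}
\begin{proof}
Let $\bar v_i$ be $v_i$ clipped to $[-1,1]$. Then $|\sigma_i-v_i|\ge1-\sigma_i\bar v_i$, and $\bar v=\frac12\int_{-1}^1\sgn(v-t\one)\,dt$. Since $v-t\one\in V$,
\[
\|\sigma-v\|_1\ge N-\max_{v'\in V}\sigma\cdot\sgn v' .
\]
By Sauer's lemma there are at most $(eN/m)^m$ vectors $\sgn v'$. For each of them, Hoeffding's inequality gives $\Prob(\sigma\cdot\sgn v'>x)\le e^{-x^2/2N}$. A union bound completes the proof.
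\end{proof}

\subsection{The best possible power}

Let $\Phi$ be the standard normal distribution function, and $z_\alpha$ its upper $\alpha$ quantile.

\begin{theorem}[Asymptotic minimax power]
\label{thm:sharp}
Consider a sequence of models with $\one\in V$ and $m/N\to0$. Let $t$ and $\eps$ satisfy $t/\sqrt N\to\infty$ and $\eps^2t/\sqrt\nu\to b\in(0,\infty)$.

\emph{(a)} Suppose that a test rejects with probability at most $\alpha+o(1)$ at the parent $(t/N)\one$. Then there are parents with $T/t\to1$ and $\eps(\mu)\ge\eps$ at which its power is at most $\Phi(b/\sqrt2-z_\alpha)+o(1)$.

\emph{(b)} If also $t/m\to\infty$, then at all parents with $T/t\to1$ and $\eps(\mu)\ge\eps$, the test of Remark~\ref{rem:alg} has power at least $\Phi((1-\eta)^2b/\sqrt2-z_\alpha)-o(1)$.
\end{theorem}
\begin{proof}
Part (b) follows from Theorem~\ref{thm:chi}(b) and the normal limit of $\chi^2_\nu(\delta)$ as $\nu\to\infty$.

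For (a), note that $\eps\to0$. Let $\lambda=t/N$ and $\mu=\lambda(\one+a\sigma)$. By Lemma~\ref{lem:signs} with $u=\sqrt N$, there is a sequence $\gamma\to0$ such that $\eps(\mu)\ge a(1-\gamma)/(1+a)$ with probability tending to one. This bound equals $\eps$ for $a=\eps/(1-\gamma-\eps)$. With this choice $a/\eps\to1$ and $T/t\to1$, so it suffices to bound the power averaged over $\sigma$.

The likelihood ratio of the mixture to the constant parent is $\prod L_i$, where $L_i$ is the average of $e^{-\lambda a\sigma_i}(1+a\sigma_i)^{y_i}$ over $\sigma_i$. Put $x=\lambda a^2$, so that $Nx^2\to b^2$. Under the constant parent, for $2\le k\le4$,
\[
\E L_i^k=\E\exp\Big\{\lambda\Big[\prod_{j=1}^k(1+a\sigma_j)-1-a\sum_{j=1}^k\sigma_j\Big]\Big\}
=1+\frac{x^2}2\sum_{j=2}^k\binom kj a^{2j-4}+O(x^3).
\]
Since $\E L_i=1$, it follows that
\[
N\,\E(L_i-1)^2\to b^2/2,\qquad N\,\E(L_i-1)^4=Nx^2a^4/2+O(Nx^3)\to0 .
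\]
Thus $\sum(L_i-1)$ is asymptotically normal by Lyapunov's theorem, while $\sum(L_i-1)^2\to b^2/2$ and $\max|L_i-1|\to0$ in probability. Therefore $\ln\prod L_i$ converges in law to a normal variable with mean $-b^2/4$ and variance $b^2/2$. By Le Cam's third lemma \cite{vdv}, its limit under the mixture has mean $b^2/4$ and the same variance. The Neyman--Pearson lemma gives the claim.
\end{proof}

The two bounds meet as $\eta\to0$. The theorem applies to each such model separately, and in particular to the straight line on equal bins.

\subsection{Number of counts necessary to test a linear model}

The \emph{polynomial model} consists of the vectors $(f(1),\dots,f(N))$, where $f$ is a polynomial of degree less than $m$. It describes a polynomial count rate observed in $N$ equal bins.

\begin{theorem}[Necessary number of counts]
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $V$ be the polynomial model with $m\le N/100$, and let $0<\eps\le1/4000$. Then every test of level $1/4$ has power less than $3/4$ at some parent with
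\[
\eps(\mu)\ge\eps\qquad\text{and}\qquad T\ge c\,T_*(\eps).
\]
For every $m\ge1$ and $\nu\ge1$, the same holds for some linear model with these dimensions.
\end{theorem}
\begin{proof}
(a) \emph{Localized polynomials.} Let $k=\lceil N/m\rceil$, and divide the bins into at most $m$ blocks of at most $k$ consecutive bins. Let $l$ be the largest odd integer with $2l-2<m$, so that $m/4\le l\le m$. On $[-1,1]$, the function
\[
Q(x)=\big[\sin(l\arcsin x)/(lx)\big]^2
\]
is a polynomial of degree $2l-2$. It satisfies $0\le Q(x)\le\min(1,(lx)^{-2})$, and $Q(x)\ge4/\pi^2$ for $|x|\le1/l$. Choose a bin $i_j$ in block $j$, and put $F_j(i)=\pi^2Q((i-i_j)/N)/(4k)$. Then $F_j\in V_+$, $F_j\ge1/k$ on block $j$, and
\[
\sum_iF_j(i)\le\frac{\pi^2}{4k}\Big(1+\frac{4N}{l}\Big)\le42 .
\]

(b) \emph{Two random parents.} For $t>0$, let $\lambda=t/N$ and $\omega=2000\,\eps\lambda\le\lambda/2$. Let the $\theta_j$ be independent Bernoulli variables with mean $\gamma\le t/m$, independent of $\sigma$, and set
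\[
\mu^0=\lambda\one+\sum_j\theta_jF_j\in V_+,\qquad \mu^1=\mu^0+\omega\sigma .
\]
By Lemma~\ref{lem:signs} with $u=3$, $\sigma$ is at distance at least $N/2$ from $V$ with probability at least $0.95$. In that case $\mu^1$ is at distance at least $1000\,\eps t$ from $V$. The total of $\mu^1$ is always at least $t/2$. By Markov's inequality, it is at most $842\,t$ with probability at least $0.95$. Hence $\eps(\mu^1)\ge\eps$ with probability at least $0.9$.

Let $\mathcal D$ be the $\chi^2$ divergence of the law of the data under $\mu^1$ from their law under $\mu^0$, both averaged over the random parent. If $\mathcal D\le1/4$, the total variation distance is at most $1/4$. A test of level $1/4$ then has average power at most $1/2$. Since $1/2<0.9\times3/4$, its power is below $3/4$ at some parent with misfit at least $\eps$ and total at least $t/2$. It remains to obtain $\mathcal D\le1/4$ with $t$ of the order of the larger term of \eqref{eq:Tstar}. Below, $c_0\le1/2$ is a small absolute constant.

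(c) \emph{The first term.} Write $P_a$ for the Poisson probabilities with mean $a$. Then
\begin{equation}
\sum_yP_a(y)P_{a'}(y)/P_u(y)=\exp\big[(a-u)(a'-u)/u\big].
\label{eq:poi}
\end{equation}
Take $\gamma=0$ and $t=c_0\sqrt N/\eps^2$. By \eqref{eq:poi}, $1+\mathcal D=\cosh^N(\omega^2/\lambda)\le\exp(Kc_0^2)$, as required.

(d) \emph{The second term.} Take $t=c_0(Nm)^{1/3}/\eps^{4/3}$ and $\gamma=t/m$. This value of $t$ exceeds the previous one only if $\eps^4m^2>N$, which may therefore be assumed. Then $t\le c_0m$, so that $\gamma\le1/2$ and $k\omega\le1$.

Write $F_j$ as $1/k$ on block $j$ plus a non--negative remainder. Suppose that the counts generated by each remainder are observed separately. This can only increase the divergence, and it makes the observations attached to different blocks independent. Under $\mu^a$, $a=0,1$, the observation attached to block $j$ has law
\[
(1-\gamma)\,L_a\otimes\delta_0+\gamma\,H_a\otimes E_j .
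\]
Here $E_j$ is the law of the counts from the remainder, and $\delta_0$ is the unit mass at no counts. The laws $L_a$ and $H_a$ describe the other counts in the block, with means $\lambda+a\omega\sigma_i$ and $u+a\omega\sigma_i$ respectively, averaged over the signs, where $u=\lambda+1/k$.

The law for $a=0$ is at least $\gamma H_0\otimes E_j$, and $E_j(\{0\})\ge e^{-42}$. The divergence for this block is thus at most
\begin{equation}
\frac{2e^{42}}{\gamma}\sum\frac{(L_1-L_0)^2}{H_0}+2\gamma\sum\frac{(H_1-H_0)^2}{H_0}.
\label{eq:block}
\end{equation}
Let the block have $k'\le k$ bins, and put $x=\omega^2/u\le k\omega^2$ and $b=\omega/(ku)\le\omega$. By \eqref{eq:poi}, the second sum in \eqref{eq:block} equals $\cosh^{k'}x-1$, and the first equals
\[
e^{k'/(k^2u)}\Big\{(\cosh^{k'}b-1)^2+\cosh^{2k'}b\,\big[(\cosh x+\tanh^2b\,\sinh x)^{k'}-1\big]\Big\}.
\]
Since $ku\ge1$ and $k\omega\le1$, both sums are at most $Kk^3\omega^4$. Multiplying over the blocks and using $k\le2N/m$,
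\[
\ln(1+\mathcal D)\le\frac{Kmk^3\omega^4}{\gamma}\le\frac{K\eps^4t^3}{Nm}=Kc_0^3 .
\]
This completes the proof for the polynomial model.

(e) \emph{Arbitrary dimensions.} If $\nu\ge100$, let $m_0=\min(m,\lfloor\nu/100\rfloor)\ge d/200$. Take the polynomial model with $m_0$ parameters on $\nu+m_0$ bins. Append $m-m_0$ bins, each with its own free parameter, and give them zero parent mean. The result just proven applies.

If $\nu<100$, then $T_*(\eps)\le K/\eps^2$. Take the constant model on $\nu+1$ bins, with $m-1$ bins appended in the same way. Compare the constant parent $\lambda=c_0/\eps^2$ with the parent whose first mean is raised by $\omega=2000\,\eps\lambda$. The misfit is at least $\omega/(101\lambda)\ge\eps$, and $1+\mathcal D=\exp(\omega^2/\lambda)=\exp(Kc_0)$.
\end{proof}

\section{Discussion and conclusions}
\label{sec:disc}

The effect of free parameters on the testing of low--count Poisson data can now be stated simply. Gaussian theory suggests that a misfit $\eps$ becomes detectable with about $T_0=\sqrt\nu/\eps^2$ counts. By Theorems~\ref{thm:upper} and \ref{thm:lower}, for small $\eps$ the true worst--case requirement has order
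\[
T_*=T_0+T_0^{2/3}d^{1/3}.
\]
The parameters therefore cost at most a constant factor while $d\le T_0$, and a factor of order $(d/T_0)^{1/3}$ beyond that. When the total count is large compared with both $\sqrt\nu$ and $d$, the statistic $X^2$ restores the $\chi^2$ distribution with $N-m$ degrees of freedom, with no re--binning and no condition on the model.

These results have limits. They replace $\Cmin$ and do not give its distribution. The constants, the exponent in Theorem~\ref{thm:chi}(a) and the dependence on $\alpha$ have not been optimized, and the accuracy at moderate counts has not been studied numerically. The tests are randomized. In Theorem~\ref{thm:upper} this can be removed by rejecting when the conditional rejection probability given the data exceeds $1/2$, which at most doubles the error probabilities.

Finally, the bound $T_*$ refers to the distance from the linear space $V$. For the distance from the acceptable models, Corollary~\ref{cor:acc} gives the same order when $m=O(\sqrt\nu)$, which includes the straight line. For larger $m$, only the weaker bound of that corollary is proven here.

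\end{document}
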